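# Efficient estimation for hidden reaction terms in systems of semi-linear SPDEs under small diffusivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of stochastic reaction-diffusion equations on the line in which only some species, possibly a single one, are recorded on a fixed space-time window. The reactions are smooth with bounded derivatives and the initial state is constant. Each species has its own additive white noise of order $\nu^{1/4}$, where $\nu\to0$ is the diffusivity level. For smoothly parametrised reactions with known diffusivities and initial state, we prove local asymptotic normality of the recorded data on every time horizon. Under an observability condition, and non-degeneracy conditions on the parametrisation and the diffusivities, the Fisher information is positive definite. All reaction parameters, including those of the hidden species, are then estimated efficiently at the rate $\nu^{1/4}$. Observability holds for generic kinetics whenever every species has a directed path to a recorded one. It also yields non-parametric identifiability: every system of this type that reproduces the law of the data contains the true one as a subsystem, up to a rigid change of the hidden coordinates.

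*MSC:* 60H15, 62F12, 62M40. *Keywords:* partial observation, reaction network, LAN property, conditional mixing, identifiability.

## 1. Introduction

### 1.1. Overview

Most statistical theory for the reaction term of a stochastic partial differential equation (SPDE) presupposes that the whole state is recorded. In cell biology, however, one marker is typically visible while its inhibitors and upstream regulators are not [2, 14]. Consider $m$ interacting species,

$$
dX^\nu_t=\nu D\Delta X^\nu_t\,dt+F(X^\nu_t)\,dt+\nu^{1/4}\sqrt{2D}\,dW_t,\qquad X^\nu_0\equiv x_0, \tag{1.1}
$$

on $[0,T]\times\mathbb R$. Here $D=\operatorname{diag}(d_1,\dots,d_m)$ is positive, $F\colon\mathbb R^m\to\mathbb R^m$ is smooth with bounded derivatives, and $dW$ consists of $m$ independent space-time white noises. Only the first $k\ge1$ species are recorded, on $[0,T]\times[0,1]$. The question is whether all of $F$ can still be learned as $\nu\to0$, and how well.

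Gaudlitz and Reiß [8] discovered that small diffusivity makes a reaction intensity estimable on a fixed horizon. For a fully observed scalar equation with fixed noise level, they proved a central limit theorem (CLT) and local asymptotic normality (LAN). The noise level $\nu^{1/4}$, which keeps the solution of order one, is due to Gaudlitz [6], who estimates the reaction non-parametrically. A Bayesian theory is given in [3]. These works use that the reaction can be evaluated along the observed path.

Much less is available for hidden species. In [14] the inhibitor is linear and noise-free, hence a functional of the activator's past. In [2] the target is the diffusivity of the activator. Gaudlitz and Gökalp [7] treat a coupled, partially observed Ornstein-Uhlenbeck process and discuss extensions to linear SPDEs, with activator-inhibitor systems in view. Identifiability is studied in [5] for linear and near-linear stochastic ordinary differential equations. We know of no earlier efficiency theory for a non-linear SPDE with noisy hidden components.

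We prove three results for (1.1).

1. For smooth parametric families with known $D$ and $x_0$, the recorded data satisfy LAN (Theorem 2.4). Neither the horizon nor the coupling has to be small.
2. Under the observability and non-degeneracy conditions of Assumption 1.3, the Fisher information is positive definite, and a one-step estimator is efficient at the rate $\nu^{1/4}$ (Theorem 2.2). The rate does not deteriorate however far upstream a reaction sits.
3. Among observable systems, the law of the data determines the number of species, their diffusivities and the function $F$, up to a rigid motion of the hidden coordinates (Theorem 2.5).

For LAN we treat space as the time axis of a hidden Markov chain and show that revealing the hidden species on sparse strips adds almost no information. LAN for classical hidden Markov models goes back to [4]. The Markov field property of parabolic SPDEs was studied in [13]. The principle that non-degeneracy forces conditional mixing is taken from filtering theory [16].

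For identifiability we use that, over a short time, nearby locations act as almost independent measurements of almost the same hidden state. Repeated measurements are a familiar source of identifiability in latent variable models [1]. Here they allow non-linear operations on hidden quantities, and we iterate these along the network. Our observability condition is modelled on the rank conditions of control theory [9], and the genericity argument follows the prevalence method of [15].

Subsection 1.2 fixes the setting. Section 2 contains the main results and the major steps of their proofs. Section 3 treats discrete data and non-parametric consistency. The remaining proofs are in Appendices A–D.

### 1.2. Setting and guiding example

Let $\mathcal C$ be the class of smooth functions whose derivatives of every order $\ge1$ are bounded. A subset of $\mathcal C$ is *bounded* if the values at $0$ and each of these supremum norms are bounded over it. A *system* is a triple $(D,F,x_0)$ with $F_1,\dots,F_m\in\mathcal C$. The factor $\sqrt{2D}$ in (1.1) only fixes the unit of each species. We write $\|\cdot\|_p$ for the $L^p(\mathrm P)$-norm and $(\mathcal F_t)$ for the filtration.

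Put $L=\nu^{-1/2}$ and $X_t(y)=X^\nu_t(y/L)$. Let $g_t(y)=(4\pi t)^{-1/2}e^{-y^2/4t}$ and $G_t=\operatorname{diag}(g_{d_jt})$. With a rescaled noise,

$$
X_t=x_0+\int_0^tG_{t-s}*F(X_s)\,ds+\int_0^t\sqrt{2D}\,G_{t-s}*dW_s. \tag{1.2}
$$

Write $X=(U,V)$ with $U\in\mathbb R^k$. The data are $U$ on $[0,T]\times[0,L]$. Picard iteration gives a pathwise unique continuous solution. It is stationary, ergodic and reflection invariant in $y$, and for $p\ge2$

$$
\|X_t(y)\|_p\le C\sqrt p,\qquad \|X_t(y)-X_s(z)\|_p\le C\sqrt p\,\big(|t-s|^{1/4}+|y-z|^{1/2}\big). \tag{1.3}
$$

The completed $\sigma$-fields generated by $X$ and by $U$ on $[0,T]\times A$ are $\mathcal X_A$ and $\mathcal U_A$. We set $\mathcal U=\mathcal U_{\mathbb R}$.

**1.1 Assumption.** $D$ and $x_0$ are known, and $F=F_\theta$ with $\theta$ in a compact set $\Theta\subset\mathbb R^q$. For $\theta$ in a neighbourhood of $\Theta$, the map $(\theta,x)\mapsto F_\theta(x)$ is smooth, and the components of $F_\theta$, $\partial_\theta F_\theta$, $\partial^2_\theta F_\theta$ form a bounded subset of $\mathcal C$.

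Some changes of a system are invisible. A *reduction* of a system $(\tilde D,\tilde F,\tilde x_0)$ with $\tilde m$ species to $(D,F,x_0)$ is a map $\pi(\tilde x)=x_0+O(\tilde x-\tilde x_0)$ with

$$
OO^\top=\mathrm{Id}_m,\qquad \pi_i(\tilde x)=\tilde x_i\ \ (i\le k),\qquad O\tilde D=DO,\qquad O\tilde F=F\circ\pi .
$$

Then $\pi(\tilde X)$ solves (1.2), so $\tilde U$ and $U$ have the same law. If $\tilde m=m$, we call the systems *conjugate*.

A *network* is a family of index sets $\mathcal N_i\ni i$, and $F$ *lives on it* if each $F_i$ depends only on $x_{\mathcal N_i}$. There is an edge $j\to i$ when $j\in\mathcal N_i$. The *bracket* of two functions is $\Gamma(\varphi,\psi)=\nabla\varphi\cdot\nabla\psi$. In particular, $\Gamma(x_i,\psi)=\partial_i\psi$.

**1.2 Definition.** Let $F$ live on a network. Consider a chain $\{1,\dots,k\}=J_0\subset\dots\subset J_{n_*}=\{1,\dots,m\}$ and put $J_n'=\{i\in J_n:\mathcal N_i\subset J_{n+1}\}$. We call $F$ *observable* along this chain if the following holds for each $n<n_*$. There is a finite vector $H_n$, whose entries are among $x_i$ ($i\in J_n$), $F_i$ ($i\in J_n'$) and their iterated brackets, such that

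$$
|x-x'|\le C(1+|x|+|x'|)^C\,|H_n(x)-H_n(x')|,\qquad x,x'\in\mathbb R^{J_{n+1}}. \tag{1.4}
$$

A system is observable if this holds for some network and chain.

**1.3 Assumption.**

(i) All $F_\theta$ live on one network. For $\theta\in\Theta$ they are observable along a chain in which, for each $n$, the diffusivities $d_j$, $j\in J_{n+1}\setminus J_n$, are distinct.

(ii) The functions $\partial_{\theta_1}F_\theta,\dots,\partial_{\theta_q}F_\theta$ are linearly independent for each $\theta\in\Theta$.

(iii) Different points of $\Theta$ do not give conjugate systems.

Parts (ii) and (iii) only exclude a redundant parametrisation.

**Example (Feedback loop).** Let $k=1$, $m\ge2$, $x_{m+1}:=x_1$ and

$$
F_{\theta,i}(x)=a_i\varphi_i(x_{i+1})+b_if_i(x_i).
$$

The functions $\varphi_i,f_i\in\mathcal C$ are known and non-constant, with $|\varphi_i'(z)|\ge c(1+|z|)^{-C}$ for $i<m$. The parameter $\theta=(a,b)$ ranges over a compact subset of $(0,\infty)^m\times\mathbb R^m$. For $m=2$ this includes FitzHugh-Nagumo kinetics with a smoothly truncated cubic term.

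Assumptions 1.1 and 1.3 hold for all diffusivities. For (i), take $J_n=\{1,\dots,n+1\}$ and $H_n=(x_1,\dots,x_{n+1},F_{n+1})$. Part (ii) is clear. For (iii), suppose that a conjugacy fixes $x_1,\dots,x_i$, $i<m$. Row $i$ of $OF_{\theta'}=F_\theta\circ\pi$ gives $b_i=b_i'$ and shows that $\pi_{i+1}$ is an increasing function of $x_{i+1}$ alone. Hence $\pi_{i+1}=x_{i+1}$. So $\pi$ is the identity and $\theta=\theta'$.

A species without a directed path to a recorded one does not affect the data. For generic kinetics this is the only obstruction to observability.

**1.4 Lemma.** *Grant Assumption 1.1. Let the $F_\theta$ live on a network in which every hidden species has a directed path to a recorded one. Replace $F_{\theta,i}$ by*

$$
F_{\theta,i}(x)+\sum_{j\in\mathcal N_i\setminus\{i\}}A_{ij}(x_i)\arctan x_j,
$$

*where the $A_{ij}$ are real trigonometric polynomials of degree at most $7(m+q)$. For Lebesgue-almost all coefficients, the new reactions are observable along one chain for all $\theta\in\Theta$.*

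## 2. Main results

### 2.1. Construction of the estimator and the CLT

A *trigonometric statistic* is the sine or cosine of a finite sum $\sum_a\lambda_a\cdot U_{t_a}(y_a)$, with rational $\lambda_a$ and dyadic $t_a/T\in[0,1]$, $y_a\in[-1,1]$.

**2.1 Proposition.** *Grant Assumptions 1.1 and 1.3. There is a finite vector $\Psi$ of trigonometric statistics such that $a(\theta)=\mathrm E_\theta\Psi$ satisfies $|\theta-\theta'|\le C|a(\theta)-a(\theta')|$ on $\Theta$.*

Let $\hat a$ be the average of the spatial translates of $\Psi$ by $1,\dots,\lfloor L\rfloor-1$. Let $\bar\theta_\nu$ be a measurable minimiser of $|\hat a-a(\cdot)|$ over $\Theta$.

We improve $\bar\theta_\nu$ by Le Cam's one-step construction [11, Chapter 6]. The laws $\mathrm P^\nu_\theta$ of the data are mutually equivalent by Lemma 2.6 below. Round $\bar\theta_\nu$ to a nearest point $\theta^*$ of $\nu^{1/4}\mathbb Z^q$ and put

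$$
\Lambda(u)=\log\frac{d\mathrm P^\nu_{\theta^*+\nu^{1/4}u}}{d\mathrm P^\nu_{\theta^*}},\qquad \hat I_{ab}=\Lambda(e_a)+\Lambda(e_b)-\Lambda(e_a+e_b),\qquad \hat Z_a=\Lambda(e_a)+\tfrac12\hat I_{aa}.
$$

The estimator is $\hat\theta_\nu=\theta^*+\nu^{1/4}\hat I^{-1}\hat Z$, or $\theta^*$ if $\hat I$ is singular.

**2.2 Theorem.** *Grant Assumptions 1.1 and 1.3, and let $\theta$ be an interior point of $\Theta$. Let $I(\theta)$ and $Z_\nu$ be the Fisher information and the central sequence of Theorem 2.4. Then $I(\theta)$ is positive definite. As $\nu\to0$, $\hat I\to I(\theta)$ in probability and*

$$
\nu^{-1/4}(\hat\theta_\nu-\theta)=I(\theta)^{-1}Z_\nu+o_{\mathrm P}(1)\xrightarrow{d}N\big(0,I(\theta)^{-1}\big).
$$

Slutsky's lemma gives confidence regions.

**2.3 Corollary.** *Under the same conditions, $\{\vartheta:(\hat\theta_\nu-\vartheta)^\top\hat I(\hat\theta_\nu-\vartheta)\le\nu^{1/2}\chi^2_{q,1-\alpha}\}$ covers $\theta$ with probability tending to $1-\alpha$.*

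**Example (continued).** All $2m$ rate constants of the loop are estimated at the rate $\nu^{1/4}$ from the first species alone.

The vector $\Psi$ is obtained by compactness, and we do not bound its length. Evaluating $\Lambda$ requires integration over the hidden species, whose cost we do not study.

### 2.2. Efficiency

The complete-data score on a bounded set $A$ and its projection onto the data are

$$
M_A=\int_0^T\!\!\int_A\partial_\theta F_\theta(X_t(y))^\top(2D)^{-1/2}\,W(dt,dy),\qquad Z_\nu=L^{-1/2}\,\mathrm E_\theta\big[M_{[0,L]}\,\big|\,\mathcal U_{[0,L]}\big].
$$

**2.4 Theorem.** *Grant Assumption 1.1 and let $\theta\in\Theta$. As $\nu\to0$, $\operatorname{Cov}_\theta(Z_\nu)$ converges to a matrix $I(\theta)$, and $Z_\nu\xrightarrow{d}N(0,I(\theta))$. For every bounded family $(h_\nu)$, under $\mathrm P^\nu_\theta$,*

$$
\log\frac{d\mathrm P^\nu_{\theta+\nu^{1/4}h_\nu}}{d\mathrm P^\nu_\theta}=h_\nu\cdot Z_\nu-\tfrac12h_\nu^\top I(\theta)h_\nu+o_{\mathrm P}(1).
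$$

No observability is needed here. Under the conditions of Theorem 2.2, it follows that $\hat\theta_\nu$ is regular and attains the Hájek-Le Cam convolution bound [11].

### 2.3. Identifiability

**2.5 Theorem.** *Let $(D,F,x_0)$ be an observable system. Let $(\tilde D,\tilde F,\tilde x_0)$ be any system, with any number $\tilde m\ge k$ of species. If $U$ and $\tilde U$ have the same law on $[0,\tau]\times[-\tau,\tau]$ for some $0<\tau\le T$, then there is a reduction of the second system to the first. In particular $\tilde m\ge m$, and two observable systems with the same law of the data are conjugate.*

If the hidden diffusivities are distinct, a conjugacy can only relabel, reflect and shift the hidden species.

### 2.4. Major steps in the proof of the Central Limit Theorem

#### 2.4.1. Conditional mixing in space

Let $\mathrm Q$ be the Gaussian law of (1.2) with $F=0$.

**2.6 Lemma.** *Every system has the following properties.*

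(a) *On bounded windows, the law of $X$ is equivalent to $\mathrm Q$.*

(b) *For $r\ge2$, the joint law of $X$ on $(-\infty,-r]$ and on $[r,\infty)$ has relative entropy at most $Ce^{-2r}$ with respect to the product of its marginals.*

(c) *$\mathcal X_{(-\infty,1]}$ and $\mathcal X_{[0,\infty)}$ are conditionally independent given $\mathcal X_{[0,1]}$.*

By Pinsker's inequality, (b) makes $X$ exponentially strongly mixing in space. Conditioning can destroy mixing in general. The next lemma excludes this here. Let $V^{(j)}$ be the hidden field on the cell $[0,T]\times[j,j+1]$.

**2.7 Lemma.** *As $r\to\infty$,*

$$
\epsilon_r:=\mathrm E\big\|\mathrm P(V^{(0)}\in\cdot\,|\,\mathcal U\vee\mathcal X_{[r,\infty)})-\mathrm P(V^{(0)}\in\cdot\,|\,\mathcal U_{[-r,r]})\big\|_{\mathrm{TV}}\to0 .
$$

No rate is claimed, and the proof of Theorem 2.4 needs none.

#### 2.4.2. Probes for hidden quantities

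A *probe* of range $\delta$ and size $M\ge1$ is a scalar function $S$ on $C([0,\delta]\times[-\delta,\delta];\mathbb R^k)$ with

$$
|S|\le M,\qquad |S(u)-S(u')|\le M\int|u-u'|\,d\mu
$$

for some probability measure $\mu$. We write $S(t,y)=S(U_{t+\cdot}(y+\cdot))$.

Fix a family of systems with the same $k$. It consists either of two arbitrary systems, or of $(D,F+\zeta\dot F,x_0)$, $|\zeta|\le1$, with $\dot F_i\in\mathcal C$. Below, a symbol such as $\psi$ assigns to each member a function of its state, and these functions form a bounded subset of $\mathcal C$.

**2.8 Definition.** We call $\psi$ *accessible* if for every $\varepsilon>0$ there is $c>0$ with the following property. For all small $\delta$, a single probe $S$ of range $\delta$ and size $\exp(\delta^{-\varepsilon})$ satisfies

$$
\big\|\mathrm E[S(t,y)\,|\,\mathcal F_t]-\psi(X_t(y))\big\|_p\le\delta,\qquad p=\delta^{-c},
$$

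for all $t\le T-\delta$, all $y$ and all systems of the family.

**2.9 Proposition.**

(a) *The coordinates $x_1,\dots,x_k$ are accessible.*

(b) *If $\varphi$ and $\psi$ are accessible, so is $\Gamma(\varphi,\psi)$.*

(c) *Let $\psi$ be accessible. Suppose that in each system it is affine with $D\nabla\psi=d\,\nabla\psi$, for a common number $d>0$. Then $\nabla\psi\cdot F$ is accessible.*

(d) *Let $H=(h_1,\dots,h_\kappa)$ be accessible. Suppose that for every $R\ge2$ there is $\rho_R\in C_c^\infty(\mathbb R^\kappa)$ with $\psi(x)=\rho_R(H(x))$ for $|x|\le R$ in each system, and*

$$
\operatorname{supp}\rho_R\subset\{|z|\le R^{C_0}\},\qquad\|\rho_R\|_{C^l}\le R^{C_l}\quad(l\ge0). \tag{2.1}
$$

*Then $\psi$ is accessible.*

Parts (c), (b) and (d), in this order, lead from the species in $J_n$ to those in $J_{n+1}$. This gives Theorem 2.5. The bound on the size of the probes also permits differentiation in the parameter.

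**2.10 Proposition.** *Grant Assumptions 1.1 and 1.3(i). Let $\theta\in\Theta$ and $h\in\mathbb R^q$. If $h\cdot\partial_\theta\mathrm E_\theta\Phi=0$ for all trigonometric statistics $\Phi$, then $h\cdot\partial_\theta F_\theta=0$.*

#### 2.4.3. Proof of the CLT

*Proof of Proposition 2.1.* By Gronwall's inequality, $X_t(y)$ is continuously differentiable in $\theta$ in every $L^p$. So all trigonometric moments are $C^1$. By Proposition 2.10 and Assumption 1.3(ii), finitely many of them have an injective derivative at any given $\theta$. They satisfy the asserted bound near that point. A finite cover of $\Theta$ gives the bound for $|\theta-\theta'|<\eta$, with some $\eta>0$.

The trigonometric moments determine the law of $U$ on $[0,T]\times[-1,1]$. By Theorem 2.5 and Assumption 1.3(iii), they separate the points of $\Theta$. By compactness, finitely many separate all pairs with $|\theta-\theta'|\ge\eta$, uniformly. ∎

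*Proof of Theorem 2.2.* Mixing gives $\mathrm E_\theta|\hat a-a(\theta)|^2\le C/L$, uniformly in $\theta$. Since $|a(\bar\theta_\nu)-a(\theta)|\le2|\hat a-a(\theta)|$,

$$
\sup_{\theta\in\Theta}\mathrm E_\theta|\bar\theta_\nu-\theta|^2\le C\nu^{1/2}. \tag{2.2}
$$

For two laws at Hellinger distance $d_H$, the Cauchy-Schwarz inequality gives

$$
|\mathrm E'\Phi-\mathrm E\Phi|\le d_H\,\big(2\mathrm E|\Phi|^2+2\mathrm E'|\Phi|^2\big)^{1/2}. \tag{2.3}
$$

Suppose $h^\top I(\theta)h=0$. By Theorem 2.4, the Hellinger distance between $\mathrm P^\nu_\theta$ and $\mathrm P^\nu_{\theta+h/\sqrt L}$ tends to zero. Applying (2.3) to $\Phi=\sqrt L(\hat a-a(\theta))$ gives $\sqrt L\,|a(\theta+h/\sqrt L)-a(\theta)|\to0$. Proposition 2.1 then forces $h=0$. So $I=I(\theta)$ is positive definite.

By (2.2), $h^*=\sqrt L(\theta^*-\theta)$ is tight. It has boundedly many possible values in any ball. Theorem 2.4 may therefore be applied at $h^*$ and $h^*+u$, which yields

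$$
\Lambda(u)=u\cdot(Z_\nu-Ih^*)-\tfrac12u^\top Iu+o_{\mathrm P}(1).
$$

Hence $\hat I=I+o_{\mathrm P}(1)$ and $\hat Z=Z_\nu-Ih^*+o_{\mathrm P}(1)$. The claim follows. ∎

## 3. Other observation schemes

### 3.1. Discrete observations

The rate $\nu^{1/4}$ requires only finitely many snapshots.

**3.1 Corollary.** *Grant Assumptions 1.1 and 1.3. There is an integer $N$, independent of $\nu$, such that the bound (2.2) is achieved from the recorded species of (1.1) on the grid with time step $T/N$ and space step $\sqrt\nu/N$. This remains true under independent additive centred Gaussian measurement errors of fixed, known variance.*

### 3.2. Non-parametric estimation

Let $\mathcal K$ be a set of observable systems with uniformly Lipschitz reactions. Assume that $\mathcal K$ is compact under convergence of $m$, $D$, $x_0$ and locally uniform convergence of $F$. Enumerate all trigonometric statistics, with means $a_\alpha(s)$, $s\in\mathcal K$, and spatial averages $\hat a_\alpha$. Let $\hat s_\nu$ be a measurable minimiser of $\sum_\alpha2^{-\alpha}|\hat a_\alpha-a_\alpha(s)|$ over $\mathcal K$.

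**3.2 Corollary.** *If the true system lies in $\mathcal K$, then $\hat s_\nu$ converges in probability to the set of its conjugates in $\mathcal K$. In particular, $\hat s_\nu$ has the correct number of species with probability tending to one.*

## Appendix A. Proofs for Section 1

*Proof of Lemma 1.4.* Put $J_{n+1}=\bigcup_{i\in J_n}\mathcal N_i$. These sets exhaust all species, and $J_n'=J_n$. Let $K=7(m+q)$.

Fix $i$ with $\mathcal N_i\ne\{i\}$, and write $u=x_i$, $v=x_{\mathcal N_i\setminus\{i\}}$. Let $\Phi(u,v)\in\mathbb R^{2K+1}$ collect the $u$-derivatives of orders $0,\dots,2K$ of the perturbed $F_{\theta,i}$. These are iterated brackets. We have

$$
\Phi(u,v)-\Phi(u,v')=B\,(v-v'),\qquad B=\int_0^1\partial_v\Phi\big(u,v'+s(v-v')\big)\,ds .
$$

Restrict the coefficients to a fixed ball. Let $|u|,|v|,|v'|\le R$ and let $e$ be a unit vector.

The map from $A_{ij}$ to its derivatives of orders $0,\dots,2K$ at $u$ is a linear isomorphism, because these polynomials are the solutions of a differential equation of order $2K+1$. Its inverse is bounded uniformly in $u$. In $Be$, this vector of derivatives is multiplied by $e_j\int_0^1\arctan'(v_j'+s(v_j-v_j'))\,ds$. For some $j$, that factor has modulus at least $cR^{-2}$. So the coefficients with $|Be|\le CR^{-3}$ have measure $O(R^{-2K-1})$.

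The vector $Be$ is uniformly Lipschitz in $(\theta,u,v,v',e)$, and an $R^{-3}$-net for these variables has $O(R^{12m+4q})$ points. Hence the coefficients with $\inf|Be|\le R^{-3}$ have measure $O(R^{12m+4q-2K-1})$. This is summable over $R\in\mathbb N$. By the Borel-Cantelli lemma, for almost all coefficients and all large $R$,

$$
|v-v'|\le R^3\big(|\Phi(u,v)-\Phi(u',v')|+C|u-u'|\big).
$$

Let $H_n$ collect $(x_i,\Phi)$ over $i\in J_n$. Then (1.4) holds. ∎

## Appendix B. Proofs for Section 2

### B.1. Two comparison lemmas

In this subsection $X$ and $X'$ solve equations of the form (1.2), with the same $D$ and $x_0$, on one filtered space. Their reactions $F,F'$ may depend on $y$, and are Lipschitz and of linear growth in $x$, uniformly in $y$. Both are driven by white noise. The noise of $X'$ may be switched off on a deterministic set.

**B.1 Lemma.** *Suppose that $X_t=X'_t$, and that the reactions and the noises agree on $[t,T]\times[y-\rho,y+\rho]$. For $\lambda\ge1$ and $\lambda^2s\le T+1$,*

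$$
\|X_{t+s}(z)-X'_{t+s}(z)\|_p\le C\sqrt p\,w(z),\qquad w(z)=e^{\lambda(|z-y|-\rho)}.
$$

*For $\lambda=1$ and $|z-y|\le\rho-1$, the same bound holds for $\partial_z(X-X')$.*

*Proof.* For these $s$ we have $g_{d_js}*w\le Cw$ and $g_{d_js}^2*w^2\le Cs^{-1/2}w^2$. Moreover $w\ge1$ outside the interval. So the stochastic integrals over the outside, and the integral of $(F'-F)(X')$, have norm at most $C\sqrt p\,w(z)$. Apply Gronwall's inequality to $\sup_zw(z)^{-1}\|X_{t+s}(z)-X'_{t+s}(z)\|_p$.

For the derivative, use $|g'_{d_js}|*w\le Cs^{-1/2}w$ in the drift. The stochastic integrals involve only distances $\ge1$, where the kernel is smooth with Gaussian decay. ∎

The same argument applies without the weight. If the noises coincide and $|F'-F|\le\eta(1+|x|)$, then

$$
\|X'_t(y)-X_t(y)\|_2+\|\partial_y(X'_t-X_t)(y)\|_2\le C\eta. \tag{B.1}
$$

**B.2 Lemma.** *Let $\chi\colon\mathbb R\to[0,1]$ be smooth, with $\{0<\chi<1\}$ bounded. Suppose that the noises agree within distance $1$ of $\operatorname{supp}\chi$. Put $E=X'-X$. On $[0,T]\times\{\chi=1\}$, the relative entropy of the law of $X'$ with respect to that of $X$ is at most*

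$$
C\int_0^T\!\!\int\mathrm E\Big[\chi^2|(F'-F)(X')|^2+\mathbf 1_{\{0<\chi<1\}}\big(|E|^2+|\partial_yE|^2\big)\Big]dy\,dt .
$$

*The constant depends on $\chi$ only through $\|\chi\|_{C^2}$.*

*Proof.* The field $\hat X=X+\chi E$ equals $X'$ on $\{\chi=1\}$. It solves the equation of $X$ with the additional adapted drift

$$
b=\chi(F'-F)(X')+\big[\chi F(X')+(1-\chi)F(X)-F(\hat X)\big]-D(2\chi'\partial_yE+\chi''E).
$$

The square bracket is $O(|E|)$ and vanishes where $\chi\in\{0,1\}$. By pathwise uniqueness, $\hat X$ is the solution map of $X$ applied to the noise shifted by $(2D)^{-1/2}b$.

Föllmer's inequality states that the law of a Wiener process with adapted drift $\beta$ has relative entropy at most $\frac12\mathrm E\int|\beta|^2$ with respect to Wiener measure; see [12]. Relative entropy does not increase under measurable maps. ∎

### B.2. Conditional mixing

*Proof of Lemma 2.6.* (a) By Lemma B.2 and (B.1), the relative entropy is finite in both directions.

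(b) Let $X^-,X^+$ be solutions with independent noises $W^-,W^+$. Drive $X$ by $W^-$ on $y<0$ and by $W^+$ on $y>0$. Take cut-offs $\chi^\pm$ equal to $1$ on $\pm y\ge r$ and to $0$ on $\pm y\le r-1$. Apply the proof of Lemma B.2 to the pair $X^\pm+\chi^\pm(X-X^\pm)$ and the Wiener process $(W^-,W^+)$. By Lemma B.1, the two additional drifts have expected energy $O(e^{-2r})$.

(c) Consider $\mathrm Q$ first. Identify the Gaussian space of the noise with $L^2([0,T]\times\mathbb R;\mathbb R^m)$. Let $\mathcal H_A$ be the closed subspace spanned by the centred field on $[0,T]\times A$. A function $f$ is orthogonal to $\mathcal H_A$ exactly when the solution of

$$
(\partial_t-D\Delta)u=\sqrt{2D}f,\qquad u_0=0,
$$

vanishes on $[0,T]\times A$. If $u$ vanishes on $[0,T]\times[0,1]$, so does $f$. The left and right parts of $u$ are then the solutions for the left and right parts of $f$. Hence $\mathcal H_{[0,1]}^\perp$ is the orthogonal sum of $\mathcal H_{[0,\infty)}^\perp$ and $\mathcal H_{(-\infty,1]}^\perp$. For Gaussian spaces this implies the asserted conditional independence.

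Now take the reaction $\mathbf 1_{[-R,R]}(y)F$. Girsanov's theorem applies, by Novikov's condition on short time intervals. Splitting the spatial integrals at $y=1/2$ writes the density with respect to $\mathrm Q$ as an $\mathcal X_{(-\infty,1]}$-measurable factor times an $\mathcal X_{[0,\infty)}$-measurable factor. Such a density preserves the conditional independence.

As $R\to\infty$, these laws converge to the law of $X$ in total variation on bounded windows, by Lemmas B.1 and B.2. Conditional independence passes to such limits. It extends to half-lines by a monotone class argument. ∎

*Proof of Lemma 2.7.* Let $\gamma$ be the $\mathrm Q$-law of $V^{(0)}$. Two Gaussian laws are either equivalent or singular. So Lemma 2.6(b) shows that the $\mathrm Q$-law of $(V^{(-5)},V^{(0)},V^{(5)},V^{(10)})$ is equivalent to $\gamma^{\otimes4}$. Under $\mathrm Q$, the fields $U$ and $V$ are independent.

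Condition $(V^{(0)},V^{(5)})$ under $\mathrm P$ on $\mathcal U\vee\mathcal X_{(-\infty,-4]}\vee\mathcal X_{[10,\infty)}$. By Lemma 2.6(c), only $\mathcal U_{[-5,11]}$, $V^{(-5)}$ and $V^{(10)}$ matter. By Lemma 2.6(a), this conditional law is almost surely equivalent to $\gamma\otimes\gamma$. By averaging, so is the conditional law given $\mathcal U$. Using (c) again,

$$
\mathrm P(V^{(0)}\in\cdot\,|\,\mathcal U\vee\mathcal X_{[5,\infty)})=\Pi(V^{(5)},\cdot)
$$

for a $\mathcal U$-measurable kernel $\Pi$ whose $\gamma$-density is positive $\gamma\otimes\gamma$-almost everywhere.

Let $\mathcal T=\bigcap_r(\mathcal U\vee\mathcal X_{[r,\infty)})$, and let $\mu_j$ be the signed measure

$$
\mu_j=\mathrm P(V^{(j)}\in\cdot\,|\,\mathcal T)-\mathrm P(V^{(j)}\in\cdot\,|\,\mathcal U).
$$

It has total mass zero, $\mu_j\ll\gamma$, and $\mu_0=\mu_5\Pi$. Positivity of the density gives $\|\mu_0\|_{\mathrm{TV}}<\|\mu_5\|_{\mathrm{TV}}$ whenever $\mu_5\ne0$. But $\mathcal T$ and $\mathcal U$ are shift invariant, so both norms have the same expectation. Hence $\mu_0=0$ almost surely.

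Apply the backward and forward martingale convergence theorems to the $L^1(\gamma)$-valued conditional densities. The two laws in $\epsilon_r$ converge in mean total variation to the laws given $\mathcal T$ and given $\mathcal U$. These coincide. ∎

### B.3. Proof of Theorem 2.4

By passing to subsequences, assume $h_\nu\to h$. By polarisation and the Cramér-Wold device, it suffices to treat $h\cdot M_A$ and $h\cdot Z_\nu$. We denote them again by $M_A$ and $Z_\nu$.

Put $\sigma^2=\mathrm EM_{[0,1]}^2$. Then $\mathrm EM_A^2=\sigma^2|A|$, and the Burkholder-Davis-Gundy inequality gives $\|M_A\|_4^2\le C|A|$. For an interval $A$, the variable $M_A$ is $\mathcal X_A$-measurable, since the equation recovers the noise in $A$ from $X$.

For a large integer $\ell$, let $\mathcal G=\mathcal U\vee\sigma(V^{(j\ell)}:j\in\mathbb Z)$ and

$$
M_j=M_{[j\ell,(j+1)\ell]},\qquad A_j=\mathrm E[M_j|\mathcal G],\qquad B_j=\mathrm E\big[M_j\,\big|\,\mathcal U_{[(j-1)\ell,(j+2)\ell]}\big].
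$$

By Lemma 2.6(c), the $M_j$ are independent given $\mathcal G$. Moreover $A_0=\mathrm E[M_0|\mathcal U',V^{(0)},V^{(\ell)}]$, where $\mathcal U'=\mathcal U_{[-\ell,2\ell]}$.

**Step 1: $\|A_0-B_0\|_2^2=o(\ell)$.** Fix $r$, let $\ell>2r+2$, and put $M^\circ=M_{[r,\ell-r]}/\sqrt\ell$. Replace $V^{(0)}$ by a fresh draw from its conditional law given $\mathcal U_{[-r,r]}$. This changes the law of $(U,M^\circ,V^{(0)},V^{(\ell)})$ by at most $\epsilon_r$ in total variation. Then replace $V^{(\ell)}$ in the same way, using the reflected form of Lemma 2.7.

The two new cells are independent of $M^\circ$ given $\mathcal U'$. Testing against bounded functions of the conditioning variables therefore gives, for bounded $\varphi$,

$$
\big\|\mathrm E[\varphi(M^\circ)|\mathcal U',V^{(0)},V^{(\ell)}]-\mathrm E[\varphi(M^\circ)|\mathcal U']\big\|_1\le C\|\varphi\|_\infty\epsilon_r .
$$

Let $\varphi$ be truncation at $\pm K$. The fourth moment bound yields

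$$
\ell^{-1/2}\|A_0-B_0\|_2\le C\big(\sqrt{r/\ell}+K^{-1}+K\sqrt{\epsilon_r}\big).
$$

Let $\ell$, then $r$, then $K$ tend to infinity.

**Step 2: conditional normality of the score.** Sum over those $j$ with $[(j-1)\ell,(j+2)\ell]\subset[0,L]$, and write

$$
L^{-1/2}M_{[0,L]}=S+N+e,\qquad S=L^{-1/2}\sum_jB_j,\qquad N=L^{-1/2}\sum_j(M_j-A_j).
$$

Up to boundary terms that vanish as $L\to\infty$, we have $e=L^{-1/2}\sum_j(A_j-B_j)$. Bound the covariances at lags $\le3$ by the Cauchy-Schwarz inequality. At larger lags use Davydov's inequality $|\operatorname{Cov}(\xi,\xi')|\le C\alpha^{1/2}\|\xi\|_4\|\xi'\|_4$, where $\alpha$ is the strong mixing coefficient. By Lemma 2.6(b) and Step 1,

$$
\limsup_{L\to\infty}\|e\|_2^2\le7\ell^{-1}\|A_0-B_0\|_2^2+Ce^{-\ell/4}\longrightarrow0\quad(\ell\to\infty). \tag{B.2}
$$

The sequence $(B_j)$ is centred, stationary and exponentially strongly mixing, with finite fourth moments. By the CLT for such sequences [10, Theorem 18.5.3], $S$ converges in law to some $N(0,s_\ell^2)$, and its variance converges to $s_\ell^2$.

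Given $\mathcal G$, the variable $N$ is a sum of independent centred terms. Its conditional variance converges to a constant $v_\ell$ by the ergodic theorem. The sum of the conditional fourth moments has expectation $O(\ell/L)$. By Lyapunov's theorem, $\mathrm E[e^{iuN}|\mathcal G]\to e^{-u^2v_\ell/2}$ in $L^1$.

Since $S$ is $\mathcal U_{[0,L]}$-measurable and $\mathrm E[N|\mathcal G]=0$, we have $\|Z_\nu-S\|_2\le\|e\|_2$. For the residual $R_L=L^{-1/2}M_{[0,L]}-Z_\nu$ this gives $\|R_L-N\|_2\le2\|e\|_2$.

By (B.2), the $s_\ell$ form a Cauchy sequence. Let $s$ be its limit. Then $\operatorname{Var}Z_\nu\to s^2$ and $Z_\nu\xrightarrow{d}N(0,s^2)$. Orthogonality of $Z_\nu$ and $R_L$ gives $v_\ell\to\sigma^2-s^2$. Therefore

$$
\mathrm E[e^{iuR_L}|\mathcal U_{[0,L]}]\to e^{-u^2(\sigma^2-s^2)/2}\quad\text{in }L^1,\qquad u\in\mathbb R. \tag{B.3}
$$

**Step 3: the likelihood.** Consider the reaction $F_\theta+L^{-1/2}\mathbf 1_{[0,L]}(y)\,h\cdot\partial_\theta F_\theta$. It differs from $F_{\theta+h_\nu/\sqrt L}$ by $o(L^{-1/2})(1+|x|)$ on $[0,L]$, and by $O(L^{-1/2})(1+|x|)$ elsewhere. Apply Lemma B.2 and (B.1) with $\mathbf 1_{[0,L]}\le\chi\le\mathbf 1_{[-1,L+1]}$. The two laws of the data are then $o(1)$ apart in total variation.

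The Girsanov density for the first reaction is

$$
\mathcal E_L=\exp\big(Z_\nu+R_L-\sigma^2/2+o_{\mathrm P}(1)\big),
$$

by the ergodic theorem for the quadratic variation. It has mean one and converges in law to a variable with mean one. So it is uniformly integrable. Truncating $\mathcal E_L$, and using (B.3) and the tightness of $Z_\nu$, gives

$$
\mathrm E[\mathcal E_L|\mathcal U_{[0,L]}]=e^{Z_\nu-\sigma^2/2}e^{(\sigma^2-s^2)/2}+o_{\mathrm P}(1)=e^{Z_\nu-s^2/2}+o_{\mathrm P}(1).
$$

Taking logarithms completes the proof. ∎

### B.4. Proof of Proposition 2.9

**B.3 Lemma.** *Let $S_1,\dots,S_n$ be probes of range $\delta\le1$ and size $M$. Let $y_1,\dots,y_n$ have mutual distances at least $\delta^{1/3}$. Then*

$$
\Big\|\mathrm E\Big[\prod_lS_l(t,y_l)\Big|\mathcal F_t\Big]-\prod_l\mathrm E[S_l(t,y_l)|\mathcal F_t]\Big\|_p\le CnM^n\sqrt p\,\exp(-\delta^{-1/6}/2).
$$

*Proof.* Let $X^l$ be the solution whose noise is switched off after time $t$ outside $|y-y_l|\le\delta^{1/3}/2$. These fields are independent given $\mathcal F_t$. By Lemma B.1 with $\lambda=\delta^{-1/2}$, evaluating $S_l$ on $X^l$ changes it by at most $CM\sqrt p\exp(-\delta^{-1/6}/2)$ in $L^p$. Replace the factors one at a time. ∎

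To prove accessibility, the following suffices. For each small $\varepsilon$, construct probes of size $\exp(O(\delta^{-2\varepsilon}))$ whose range and $L^p$-error are $O(\delta^a)$. Here $p$ is some positive power of $1/\delta$, and $a>0$ does not depend on $\varepsilon$. One then uses $\delta^{a/2}$ as the new parameter.

Below, $\varepsilon<1/100$, the given probes are those of Definition 2.8, and all errors are measured in $L^p$. The exponent $p$ is a sufficiently small power of $1/\delta$.

**(a)** Truncate the value of the coordinate at $(t,y)$ at $\pm1/\delta$ and use (1.3).

**(b)** Put $s=\delta^{1/18}$ and $\eta=s^{3/2}$. Let $\Delta_\varphi=\varphi(X_{t+s}(y+\eta))-\varphi(X_{t+s}(y))$, and define $\Delta_\psi$ likewise. Expand $\Delta_\varphi\Delta_\psi/\eta$ into four products. In each, replace $\varphi$ and $\psi$ by their probes at time $t+s$, shifting the second by $\delta^{1/3}$ in space.

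This defines a probe of range $O(s)$. By Lemma B.3 and (1.3), its conditional mean given $\mathcal F_{t+s}$ is $\Delta_\varphi\Delta_\psi/\eta+O(p\,\delta^{1/6}/\eta)$.

Restart (1.2) at time $t$. Since $\|g_s(\cdot+\eta)-g_s\|_{L^1}\le C\eta/\sqrt s$,

$$
X_{t+s}(y+\eta)-X_{t+s}(y)=\xi+O(\sqrt p\,\eta/\sqrt s).
$$

Here $\xi$ is centred Gaussian and independent of $\mathcal F_t$. Its components are independent, with variances

$$
\frac1\pi\int\frac{1-\cos\omega\eta}{\omega^2}\big(1-e^{-2d_js\omega^2}\big)d\omega=\eta+O(\eta^2/\sqrt s).
$$

Taylor's formula and (1.3) give $\Delta_\varphi=\nabla\varphi(X_t(y))\cdot\xi+O(p\sqrt\eta\,s^{1/4})$. Hence

$$
\mathrm E[\Delta_\varphi\Delta_\psi/\eta\,|\,\mathcal F_t]=\Gamma(\varphi,\psi)(X_t(y))+O(p^2s^{1/4}).
$$

The total error is $O(p^2\delta^{1/72})=O(\delta^{1/100})$.

**(c)** Put $s=\sqrt\delta$. Since $\psi$ is affine and $D\nabla\psi=d\,\nabla\psi$, (1.2) and (1.3) give

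$$
\mathrm E[\psi(X_{t+s}(y))|\mathcal F_t]-(g_{ds}*\psi(X_t))(y)=s\,\nabla\psi\cdot F(X_t(y))+O(\sqrt p\,s^{5/4}).
$$

Let $S$ be the probe for $\psi$. The probe

$$
\frac1s\Big(S(t+s,y)-\int_{|z|\le s^{1/3}}g_{ds}(z)S(t,y+z)\,dz\Big)
$$

has range $O(\delta^{1/6})$ and error $O(\delta/s+\sqrt p\,s^{1/4})=O(\delta^{1/9})$. The omitted Gaussian tail is negligible.

**(d)** Let $S$ be the vector of real probes for $H$, with exponent $c\le\varepsilon$. Put $N=\lceil\delta^{-c/2}\rceil$, fix an integer $K\ge16/c$, and let $p\le N^{1/4}$. For $|\omega|\le N^{1/4}$ define

$$
E_\omega=\prod_{l=1}^N\ \sum_{j=0}^K\frac1{j!}\prod_{a=1}^j\frac{i\,\omega\cdot S(t,y_{l,a})}N,\qquad y_{l,a}=y+(lK+a)\delta^{1/3}.
$$

This probe has range $O(\delta^{1/4})$ and size $\exp(O(\delta^{-2\varepsilon}))$. Expand it into $(K+1)^N$ products and apply Lemma B.3. Since $2\varepsilon<1/6$, its conditional mean is, up to $O(\delta)$, the same expression with $\omega\cdot S(t,y_{l,a})$ replaced by its conditional mean $m_{l,a}$.

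Let $z=\omega\cdot H(X_t(y))$ and $p'=pN(K+1)$. For small $\delta$ we have $p'\le\delta^{-c}$, and (1.3) gives

$$
\|m_{l,a}-z\|_{p'}\le CN^{11/8}\delta^{1/6}\le\delta^{1/7},\qquad\|z/N\|_{p'}\le CN^{-1/8}.
$$

By Taylor's formula, each of the $N$ factors is therefore within $C(\delta^{1/7}+N^{-K/8})\le C\delta^{1/7}$ of $e^{iz/N}$ in $L^{pN}$. As $|e^{iz/N}|=1$, Hölder's inequality yields

$$
\|\mathrm E[E_\omega|\mathcal F_t]-e^{iz}\|_p\le(1+C\delta^{1/7})^N-1+O(\delta)=O(\delta^{1/8}).
$$

Write $\rho_R(x)=\int\hat\rho_R(\omega)e^{i\omega\cdot x}d\omega$. The desired probe is the real part of $\int_{|\omega|\le N^{1/4}}\hat\rho_R(\omega)E_\omega\,d\omega$. By (2.1) with $l$ large, there is $C_*$, depending on $c$, such that

$$
\|\hat\rho_R\|_{L^1}\le R^{C_*},\qquad\int_{|\omega|>N^{1/4}}|\hat\rho_R|\le R^{C_*}\delta.
$$

Choose $R=\delta^{-1/(100C_*)}$. The conditional mean is then $\rho_R(H(X_t(y)))+O(\delta^{1/9})$. Finally, $\mathrm P(|X_t(y)|>R)\le Ce^{-R^2/C}$. So for $p\le R$, replacing $\rho_R\circ H$ by $\psi$ costs $O(\delta)$. ∎

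### B.5. Proof of Theorem 2.5

We use the family of the two systems and write accessible objects as pairs $(\psi,\tilde\psi)$. Probes within the window have the same law in both systems. So $\mathrm E\psi(X_t(0))=\mathrm E\tilde\psi(\tilde X_t(0))$ for $t<\tau$. Apply this to $\rho\circ H$ with $\rho\in C_c^\infty$, which is accessible by Proposition 2.9(d). For every accessible vector this gives

$$
H(X_t(0))\overset d=\tilde H(\tilde X_t(0)),\qquad t<\tau. \tag{B.4}
$$

**Step 1: recovering coordinates.** Let $(H,\tilde H)$ be accessible, where $H$ depends only on $x_J$ and satisfies (1.4) on $\mathbb R^J$. We claim that there is an affine map $\pi\colon\mathbb R^{\tilde m}\to\mathbb R^J$ with three properties:

- the gradients of its components are orthonormal;
- $\tilde\psi=\psi\circ\pi$ for each accessible pair in which $\psi$ depends only on $x_J$;
- $(x_j,\pi_j)$ is accessible for $j\in J$.

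Fix $0<t<\tau$ small enough for Lemma D.2 to apply to $\tilde X$. The image of $H$ is $\sigma$-compact, and $H^{-1}$ is Borel on it. By (B.4) and Lemma D.2, $\pi=H^{-1}\circ\tilde H$ is defined Lebesgue-almost everywhere. Applying (B.4) to $(H,\psi)$ gives $\tilde\psi=\psi\circ\pi$ almost everywhere.

Since $\pi(\tilde X_t(0))\overset d=X_t(0)_J$, Lemma D.2 also gives $\pi\in L^p_{\rm loc}$ for all $p<\infty$. As $\tilde H$ is Lipschitz, (1.4) implies, outside a null set,

$$
|\pi(x)-\pi(x')|\le(w(x)+w(x'))|x-x'|,\qquad w=C(1+|\pi|)^C\in L^p_{\rm loc}.
$$

The mean oscillation of $\pi$ over balls of radius $r$ is thus locally $O(r^{1-\tilde m/p})$. By Campanato's criterion with $p>\tilde m$, $\pi$ has a continuous version. For this version, $\tilde\psi=\psi\circ\pi$ everywhere. It is smooth, because $\pi=\rho_R\circ\tilde H$ on $\{|\pi|<R\}$, with $\rho_R$ from Lemma D.1.

Take $\psi=\Gamma(h_a,h_b)$, which is accessible by Proposition 2.9(b). With $\partial$ denoting Jacobians, the chain rule gives

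$$
\partial H(\pi)\,\partial\pi\,\partial\pi^\top\partial H(\pi)^\top=\partial H(\pi)\,\partial H(\pi)^\top .
$$

By (1.4), $\partial H$ is injective. Hence $\partial\pi\,\partial\pi^\top=\mathrm{Id}$.

In particular, $|\nabla\pi_j|=1$ on all of $\mathbb R^{\tilde m}$. Differentiating once shows that the gradient lines of $\pi_j$ are complete straight lines. Differentiating twice shows that its Hessian $A$ satisfies $A'=-A^2$ along them. A non-zero symmetric solution blows up in finite forward or backward time. So $A=0$, and $\pi$ is affine. The third property now follows from Lemma D.1 and Proposition 2.9(d).

**Step 2: matching diffusivities.** Let $(x_j,\pi_j)$ be accessible, with $\pi_j$ affine and $v=\nabla\pi_j$ a unit vector. By Lemma B.3, the two fields $X_{t,j}$ and $\pi_j(\tilde X_t)$ have equal covariances at distinct points of the window.

The drift term in (1.2) is $O(t)$ in $L^2$. So for $z\ne0$, as $t\to0$,

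$$
t^{-1/2}\operatorname{Cov}\big(\pi_j(\tilde X_t(0)),\pi_j(\tilde X_t(z\sqrt t))\big)\to\frac1{2\pi}\int e^{i\omega z}\sum_lv_l^2\,\frac{1-e^{-2\tilde d_l\omega^2}}{\omega^2}\,d\omega .
$$

The analogous limit holds for $X_{t,j}$. Uniqueness of Fourier transforms gives $\sum_lv_l^2e^{-2\tilde d_l\omega^2}=e^{-2d_j\omega^2}$ for all $\omega$. Hence $\tilde Dv=d_jv$.

**Step 3: induction.** Suppose that $(x_j,\pi_j)$ is accessible for $j\in J_n$, with affine $\pi_j$ having orthonormal gradients. For $n=0$ this holds with $\pi_j=\tilde x_j$. By Step 2 and Proposition 2.9(c), $(F_j,\nabla\pi_j\cdot\tilde F)$ is accessible for $j\in J_n$. By part (b), $H_n$ is the first member of an accessible pair. Step 1 extends $\pi$ to $J_{n+1}$, and its second property shows that the earlier components are unchanged.

At $n=n_*$, Step 2 gives $O\tilde D=DO$ for $O=\partial\pi$. Step 1 with $H(x)=x$ and $\psi=F_j$ gives $O\tilde F=F\circ\pi$. Finally, (B.4) at $t=0$ gives $\pi(\tilde x_0)=x_0$. ∎

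### B.6. Proof of Proposition 2.10

Put $F=F_\theta$ and $\dot F=h\cdot\partial_\theta F_\theta$. We use the family $F+\zeta\dot F$, with solutions $X^\zeta$ and expectations $\mathrm E^\zeta$. A dot denotes $\partial_\zeta$ at $\zeta=0$. Gronwall's inequality gives $\|\dot X_t(y)\|_p\le C_pt$.

**B.4 Lemma.** *Under the hypothesis of Proposition 2.10, let $\psi^\zeta$ be accessible and $t<T$. Then $\beta(\zeta)=\mathrm E\psi^\zeta(X^\zeta_t(0))$ satisfies $\beta'(0)=0$.*

*Proof.* By (B.1), passing from $F_{\theta+\zeta h}$ to $F+\zeta\dot F$ changes trigonometric moments by $O(\zeta^2)$. So $\partial_\zeta\mathrm E^\zeta\Phi$ vanishes at $0$ for all trigonometric statistics. Their span is dense in $L^2(\mathcal U_{[-1,1]})$.

The squared Hellinger distance is at most the relative entropy. For bounded $\mathcal U_{[-1,1]}$-measurable $\Phi$, Lemma B.2 and (2.3) therefore give

$$
\limsup_{\zeta\to0}|\mathrm E^\zeta\Phi-\mathrm E^0\Phi|/|\zeta|\le C\|\Phi\|_2.
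$$

So the derivative vanishes for all such $\Phi$. In particular, $b(\zeta)=\mathrm E^\zeta S(t,0)$ has $b'(0)=0$ for every probe $S$ of small range and size $M$.

We next approximate $b$ by polynomials. For integers $R\ge2$, let $b_R$ be the same expectation under the reaction $F+\zeta\mathbf 1_{[-R,R]}(y)\dot F$. Lemma B.1 gives $|b-b_R|\le CMe^{-R}$. By Girsanov's theorem,

$$
b_R(\zeta)=\mathrm E^0\big[S(t,0)\exp(\zeta\mathcal M-\zeta^2\mathcal I/2)\big],
$$

where $\mathcal M=h\cdot M_{[-R,R]}$ and $\mathcal I$ is its quadratic variation.

Shifting the noise by $f\in L^2([0,T]\times\mathbb R)$ changes $X$ by at most $C\|f\|$ in this space, by Gronwall's inequality. This is the volume-free gradient bound underlying the Poincaré argument of [8]. Thus $\sqrt{\mathcal I}$ is a Lipschitz function of the noise, with a constant independent of $R$. Also $\mathrm E\mathcal I\le CR$. Gaussian concentration gives $\mathrm Ee^{c\mathcal I}\le e^{CR}$.

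For complex $\zeta$, the Cauchy-Schwarz inequality gives

$$
\mathrm E|\exp(\zeta\mathcal M-\zeta^2\mathcal I/2)|\le(\mathrm Ee^{3|\zeta|^2\mathcal I})^{1/2}.
$$

So $b_R$ is holomorphic and bounded by $Me^{CR}$ on a fixed disc $|\zeta|<4\zeta_0$. A Taylor polynomial $P_R$ of degree $O(R)$ then satisfies $|b-P_R|\le CMe^{-R}$ on $[-\zeta_0,\zeta_0]$.

On this interval, Markov's inequality states that $\|P'\|_\infty\le\zeta_0^{-1}(\deg P)^2\|P\|_\infty$. Apply it to $P_{R+1}-P_R$ and sum over $R$. Since $b'(0)=0$, this gives $|P_R'(0)|\le CMR^2e^{-R}$.

Now take the probe for $\psi$ with $\varepsilon=1/4$, and $R=\lceil2\delta^{-1/4}\rceil$. We obtain polynomials $Q_\delta$ of degree $O(\delta^{-1/4})$ with $\|Q_\delta-\beta\|_\infty\le2\delta$ and $|Q_\delta'(0)|\le\delta$. Markov's inequality gives $\|Q'_\delta-Q'_{\delta/2}\|_\infty\le C\delta^{1/2}$. So $Q'_\delta\to\beta'$ uniformly along dyadic $\delta$, and $\beta'(0)=0$. ∎

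*Proof of Proposition 2.10.* Extend the chain by $J_{n_*+1}=J_{n_*}$ and $H_{n_*}(x)=x$. Suppose that $x_i$ is accessible for $i\in J_n$, as is true for $n=0$. We show that $\dot F_i=0$ for $i\in J_n'$.

This suffices. Indeed, $H_n$ then does not depend on $\zeta$. By Proposition 2.9 and Lemma D.1, the coordinates in $J_{n+1}$ are accessible, and the induction continues. At $n=n_*$ it gives $\dot F=0$.

Enlarge $H_n$ by all $x_i$, $i\in J_n$, and all $F_i$, $i\in J_n'$. Call the entries $h_a$. Let $H$ consist of the $h_a$ and all $\Gamma(h_a,h_b)$. It still satisfies (1.4). The same expressions formed from $F+\zeta\dot F$ give an accessible vector $H^\zeta$. Put $Y=X_t(0)_{J_{n+1}}$, with $t>0$ small. Lemma B.4 yields

$$
\mathrm E\big[\nabla\rho(H(Y))\cdot\big(\dot H(Y)+\partial H(Y)\dot Y\big)\big]=0,\qquad\rho\in C_c^\infty. \tag{B.5}
$$

**Step 1: $\dot H$ is tangential.** Let $v(x)$ be the component of $\dot H(x)$ orthogonal to the range of $\partial H(x)$, multiplied by a non-negative smooth cut-off. With $\rho_R$ from Lemma D.1, take

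$$
\rho(z)=v(\rho_R(z))\cdot\big(z-H(\rho_R(z))\big),
$$

cut off smoothly outside a ball of radius $CR$ that contains $H(\{|x|\le R\})$ in its interior. Then $\nabla\rho(H(x))=v(x)$ for $|x|\le R$, and $|\nabla\rho|\le R^C$ everywhere.

Since $Y$ has Gaussian tails, letting $R\to\infty$ in (B.5) gives $\mathrm E[v(Y)\cdot\dot H(Y)]=0$. The integrand is non-negative, and $Y$ has full support by Lemma D.2. So $\dot H=\partial H\,K$ for a smooth vector field $K$. By (1.4), $K$ has polynomial growth.

**Step 2: $K$ is an infinitesimal rigid motion.** We have $\dot h_a=K\cdot\nabla h_a$. Differentiating the bracket gives

$$
\Gamma(\dot h_a,h_b)+\Gamma(h_a,\dot h_b)=K\cdot\nabla\Gamma(h_a,h_b)+\nabla h_a^\top(\partial K+\partial K^\top)\nabla h_b .
$$

Since $\Gamma(h_a,h_b)$ is an entry of $H$, the left side equals $K\cdot\nabla\Gamma(h_a,h_b)$. The gradients $\nabla h_a$ span the space, so $\partial K+\partial K^\top=0$. Hence $K(x)=b+A(x-x_0)$ with $A$ antisymmetric, where $x_0$ is restricted to $J_{n+1}$. The entries $x_i$ of $H$ give $K_i=0$ for $i\in J_n$. So the rows and columns of $A$ indexed by $J_n$ vanish.

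**Step 3: $K=0$.** For a polynomial $\varphi$, use $\rho=\varphi\circ\rho_R-\varphi(0)$ in (B.5) and let $R\to\infty$. This gives

$$
\mathrm E[\nabla\varphi(Y)\cdot(K(Y)+\dot Y)]=0.
$$

Taking $\varphi$ linear and $t\to0$ gives $b=0$. Next take $\varphi=(x-x_0)_i(x-x_0)_j$. By (1.2),

$$
\mathrm E[(Y-x_0)(Y-x_0)^\top]=\sqrt{2t/\pi}\,\operatorname{diag}(\sqrt{d_l})+o(\sqrt t).
$$

Dividing by $\sqrt t$ and letting $t\to0$ gives $A_{ij}(\sqrt{d_j}-\sqrt{d_i})=0$. By Assumption 1.3(i), $A=0$. Thus $\dot H=0$, and in particular $\dot F_i=0$ for $i\in J_n'$. ∎

## Appendix C. Proofs for Section 3

*Proof of Corollary 3.1.* The vector $\Psi$ involves finitely many dyadic points. So $\bar\theta_\nu$ uses only such a grid, and (2.2) applies.

Gaussian measurement errors multiply each trigonometric moment by a known positive constant. The translates of $\Psi$ remain exponentially mixing. After dividing by these constants, the proof of (2.2) is unchanged. ∎

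*Proof of Corollary 3.2.* Drive all systems with the same $m$ by the same noise. Gronwall's inequality and dominated convergence show that $X_t(y)$ is $L^2$-continuous on $\mathcal K$. Let $s_0$ be the true system. Then

$$
c(s)=\sum_\alpha2^{-\alpha}|a_\alpha(s)-a_\alpha(s_0)|
$$

is continuous. By Theorem 2.5, it vanishes only at conjugates of $s_0$. The ergodic theorem gives $c(\hat s_\nu)\le2\sum_\alpha2^{-\alpha}|\hat a_\alpha-a_\alpha(s_0)|\to0$. Compactness of $\mathcal K$ completes the proof. ∎

## Appendix D. Technical tools

**D.1 Lemma.** *Let $H\colon\mathbb R^J\to\mathbb R^\kappa$ have entries in $\mathcal C$ and satisfy (1.4). For $R\ge2$ there are $\rho_R\in C_c^\infty(\mathbb R^\kappa;\mathbb R^J)$ satisfying (2.1), with $\rho_R(H(x))=x$ for $|x|\le R$.*

*Proof.* Let $|a|\le R$. By (1.4), $\partial H(a)$ has a left inverse $B_a$ of norm at most $R^C$. On a ball of radius $R^{-C'}$ around $a$, the derivative of $B_aH$ is within $1/2$ of the identity. By the inverse function theorem, $B_aH$ has a local inverse on a ball of half that radius. Its derivatives of each order are bounded by a power of $R$.

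For $r=R^{-C''}$ with $C''$ large, $\sigma_a(z)=(B_aH)^{-1}(B_az)$ is therefore defined on $|z-H(a)|<2r$. If $|x|\le R$ and $H(x)$ lies in this ball, then $|x-a|<R^{-C'}$ by (1.4). So $\sigma_a(H(x))=x$.

Choose a maximal $r/2$-separated set of points $H(a)$ in $H(\{|x|\le R\})$. Glue the maps $\sigma_a$ with a subordinate smooth partition of unity whose derivatives of order $l$ are $O(r^{-l})$. ∎

**D.2 Lemma.** *For every system, all small $t>0$, all $R>0$ and all measurable $\varphi\ge0$,*

$$
\int_{|x|\le R}\varphi(x)\,dx\le C_{R,t}\,\|\varphi(X_t(0))\|_2 .
$$

*Proof.* For $s<t$, define the adapted field

$$
b_j(s,y)=\mathbf 1_{[-1,1]}(y)\,\frac{(g_{d_j(t-s)}*F_j(X_s))(0)}{\sqrt{2d_j}\int_{-1}^1g_{d_j(t-s)}(z)\,dz}.
$$

Then $X_t(0)-x_0$ is the stochastic convolution of $dW+b\,ds\,dy$, evaluated at $(t,0)$. By (1.3) and Jensen's inequality, $\mathrm E\exp(6\int_0^t\!\int|b|^2)<\infty$ for small $t$. So the Girsanov density $\mathcal E$ that removes $b$ has mean one and is square integrable.

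Under $\mathcal E\,\mathrm P$, the vector $X_t(0)$ is Gaussian with a non-degenerate covariance. Its density is bounded below on balls. The claim follows from $\mathrm E[\mathcal E\varphi(X_t(0))]\le\|\mathcal E\|_2\|\varphi(X_t(0))\|_2$. ∎
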